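\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\BID}{\textnormal{\textsc{BID}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Instance Optimality of\\
Bidirectional Dijkstra's Algorithm under Local Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Po\v{z}ar proved that corrected bidirectional Dijkstra is instance
optimal on directed and undirected simple graphs with positive real
weights in the local-discovery model, where an algorithm starts from
the two terminals and does not know the vertex set. Its query count is
at most $30$ times the expected query count of any algorithm that
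succeeds with probability at least $0.9$ on every input. We give a
short, self-contained proof with constant $25$. The proof takes the
\emph{first} edge of each search that the competitor rarely queries,
subdivides these edges, and joins the new vertices. It needs no
averaging over explored edges, no analysis of shared endpoints, and no
metric argument that the modification spares the relevant paths.

For a known vertex set, the same lemmas give short proofs of the
guarantee for positive-weight multigraphs and of Po\v{z}ar's reservoir
and explored-core bounds for undirected positive-weight simple graphs.
\end{abstract}

\section{Introduction}

In the shortest $st$-path problem, one must connect two given vertices
of a weighted graph by a path of least total weight. Bidirectional
search does this by running Dijkstra's algorithm~\cite{Dijkstra} from
both ends, and it often reads only a small part of the graph. Instance
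optimality~\cite{FLN} is the assertion that no correct algorithm reads
much less, even on a single input for which it was specially designed.

Haeupler, Hlad\'{\i}k, Rozho\v{n}, Tarjan, and T\v{e}tek~\cite{HHRTT}
proved this assertion for positively weighted multigraphs. Their
algorithm, with a correction found independently by
Po\v{z}ar~\cite{Pozar} and by Bertram, Jensen, Thorup, Wang, and
Yan~\cite{BJTWY}, is called \BID{} below. On simple graphs with a known
vertex set the assertion can fail~\cite{BJTWY}.
Po\v{z}ar~\cite[Theorem~4.2]{Pozar} showed that it holds on all
positively weighted simple graphs if vertices must be discovered by
following edges. We give a simpler proof of that theorem.

\paragraph{Motivation and scope.}
The proofs in~\cite{HHRTT,Pozar} use averaging to select one rarely
queried edge from each search, and then hide a shortcut behind the two
edges. Averaging does not control where these edges lie, so one must
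argue that deleting them leaves the shortcut usable. We select the
first rarely queried edge of each search instead. The paths that lead
to the shortcut then consist of frequently queried edges, which are
never modified. The resulting statement is also easier to use: one of
the two searches reads \emph{only} frequently queried edges.

\paragraph{Main contributions.}
Throughout, weights are positive reals, $s\ne t$, and the competitor
$A$ succeeds with probability at least $0.9$ on every input of the
model in question.
\begin{enumerate}
\item \textbf{Local discovery.}
For directed and undirected simple graphs under local discovery, and
for every adjacency ordering, we prove
\[
T_{\BID}(G,s,t)\le 25\,T_A(G,s,t)
\]
(Theorem~\ref{thm:main}). The constant in~\cite{Pozar} is $30$. The
complete argument, including the correctness of \BID{}, consists of
Lemmas~\ref{lem:couple} and~\ref{lem:bid} and
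Section~\ref{sec:local}. It assumes only the textbook properties of
Dijkstra's algorithm.

\item \textbf{A known vertex set.}
As supplements, we reprove the multigraph theorem
(Theorem~\ref{thm:multi}) and, for undirected simple graphs, the
reservoir and explored-core bounds of~\cite{Pozar}
(Theorems~\ref{thm:reservoir} and~\ref{thm:cores}). The last follows by
summing one inequality, without the tensor graph, and its constant
improves from $1/16$ to $1/5$. The main proof does not use these
supplements.
\end{enumerate}

\paragraph{Relation to earlier work.}
The strategy of hiding a shortcut behind two edges, the coupling
argument, and inequality~\eqref{eq:gap} come from Haeupler et
al.~\cite{HHRTT}; see also~\cite[Lemma~3.3]{Pozar}. Our proof
of~\eqref{eq:gap} splits a shortest path at the forward radius, as
their Lemma~4 does, but replaces their case analysis by a familiar
invariant of bidirectional search. From Po\v{z}ar~\cite{Pozar} we take
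the local-discovery model, the idea of routing the shortcut through a
new or rarely accessed vertex, and the notions of low-query edges and
first explorations. Bertram et al.~\cite[Section~8]{BJTWY} prove ratio
bounds closely related to those in Section~\ref{sec:fixed}. In
heuristic search, pairs satisfying~\eqref{eq:gap} are known as
must-expand pairs~\cite{Eckerle}, and our conclusion about one of the
two searches parallels the vertex-cover view of Chen et
al.~\cite{Chen}. Our changes to the main argument are the choice of the
two edges and the uniform construction. Section~\ref{sec:compare}
compares the proofs step by step.

\section{Preliminaries}

An input is a finite graph $G=(V,E)$ with positive real weights,
ordered adjacency lists, and terminals $s\ne t$. (If $s=t$, no query is
needed.) We write $d$ for distance in $G$ and put
$L=d(s,t)\in(0,\infty]$. The required output is a shortest $st$-path
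and its length, or $\bot$ if $L=\infty$.

A query at a vertex returns either its degree or a chosen entry of its
list, that is, a neighbor and a weight. A directed graph has incoming
and outgoing lists and degrees, and all of them may be queried. Each
edge occupies two entries, and a query to either one \emph{reads} the
edge. In the \emph{standard model}, $V$ is known and any vertex may be
queried.

\begin{definition}[Local discovery {\cite[Definition~4.1]{Pozar}}]
Vertices are named by opaque handles. An algorithm is given the handles
of $s$ and $t$ and nothing else about $V$. It may query only at these
vertices and at vertices returned by earlier queries. Graphs of all
finite sizes are admissible.
\end{definition}

\begin{definition}[Instance optimality]
A randomized algorithm $A$ is \emph{correct} if it succeeds with
probability at least $0.9$ on each admissible input. Its expected query
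count is $T_A(G,s,t)$. A correct algorithm $B$ is \emph{instance
optimal} if there is a constant $c$ with $T_B\le c\,T_A$ on all inputs
and for all correct $A$.
\end{definition}

\paragraph{Global conventions.}
Fix an input and a correct algorithm $A$. Let $Q=T_A(G,s,t)$, which we
may assume finite, and let $p(e)$ be the probability that $A$ reads the
edge $e$ when run on $G$. A query reads at most one edge, so
$\sum_e p(e)\le Q$.

\begin{lemma}[Coupling]\label{lem:couple}
Let $G'$ be an admissible input with the same initial information as
$G$ and a different $st$-distance. With probability at least $4/5$, the
run of $A$ on $G$ makes a query that $G'$ answers differently. In
particular, $Q\ge4/5$.
\end{lemma}

\begin{proof}
Run $A$ on both inputs with the same coins. With probability at least
$4/5$ both runs succeed. Their outputs then differ, so some query was
answered differently. For the last claim, let $G'$ have vertex set $V$
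and a single edge, from $s$ to $t$, of weight other than $L$.
\end{proof}

\section{Bidirectional Search in Weighted Graphs}

We recall \BID{} from~\cite{HHRTT,Pozar}; its stopping rule is due to
Pohl~\cite{Pohl}. It keeps labels $\hat d_s,\hat d_t$, initially
infinite except that $\hat d_s(s)=\hat d_t(t)=0$. It also keeps radii
$r_s,r_t$, initially $0$, and a bound $\mu$, initially $\infty$. A
vertex is open in a search if its label is finite and that search has
not closed it. The forward search repeats the following steps.
\begin{enumerate}
\item Close an open vertex $u$ of least label and set
$r_s\gets\hat d_s(u)$. If none is open, set $r_s\gets\infty$.
\item \emph{Test:} if $r_s+r_t\ge\mu$, halt both searches.
\item Query the (out)degree of $u$ and read its (outgoing) list. For an
entry with neighbor $w$ and weight $\ell$, put $c=\hat d_s(u)+\ell$ and
set
\[
\hat d_s(w)\gets\min\{\hat d_s(w),c\},\qquad
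\mu\gets\min\{\mu,\;c+\hat d_t(w)\}.
\]
\end{enumerate}
The backward search is symmetric and uses incoming lists. Control
passes to the other search after each entry. An infinite radius simply
encodes the rule that \BID{} halts when a search is exhausted. If
$\mu=\infty$ at the end, the output is $\bot$. Otherwise it is $\mu$
and the edge that last lowered $\mu$, extended to $s$ and $t$ along
parent pointers. Ties may be broken arbitrarily, and only discovered
vertices are queried.

We use the standard properties of Dijkstra's algorithm, stated for the
forward search. A finite label is the length of the path given by the
parent pointers. Vertices are closed with exact labels, in order of
distance from $s$. Hence the list of every $x$ with $d(s,x)<r_s$ has
been read completely, and when $u$ is closed, the edges already read by
this search contain a shortest $su$-path.

Let the forward and backward searches read $a$ and $b$ entries, and put
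$S=a+b$ and $k=\min\{a,b\}$. Alternation gives $S\le2k+1$. Each vertex
closed by a search is its root or was found through one of its entries,
so there are at most $S+2$ degree queries. Thus
\begin{equation}\label{eq:cost}
T_{\BID}(G,s,t)\le 2S+2\le4k+4 .
\end{equation}

\begin{lemma}\label{lem:bid}
On every directed or undirected positive-weight multigraph, \BID{}
returns a correct answer. If the forward search reads an entry at $u$
and the backward search reads an entry at $v$, then
\begin{equation}\label{eq:gap}
d(s,u)+d(v,t)<L .
\end{equation}
\end{lemma}

\begin{proof}
A finite $\mu$ is the length of an $st$-walk. Whenever a label of a
vertex decreases, step~3 compares $\mu$ with the new sum of its two
labels. We therefore have the invariant
\begin{equation}\label{eq:inv}
L\le\mu\le\hat d_s(w)+\hat d_t(w)\qquad\text{for all }w\in V.
\end{equation}

We claim that $\mu=L$ at any test with $r_s+r_t\ge L$.
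By~\eqref{eq:inv} we may assume $L<\infty$. On a shortest $st$-path,
let $w$ be the first vertex with $d(s,w)\ge r_s$, or $t$ if there is
none. Each earlier vertex $x$ has $d(s,x)<r_s$, and each later vertex
$y$ has $d(y,t)<L-d(s,w)\le r_t$. So the forward search has relaxed the
part of the path before $w$, and the backward search the part after
$w$. Both labels of $w$ are exact, and~\eqref{eq:inv} gives the claim.

At the final test $r_s+r_t\ge\mu\ge L$, so $\mu=L$. Labels only
decrease, so a returned walk has length at most $\mu$ and is a shortest
path. The claim also shows that $r_s+r_t<L$ at each test that does not
halt. The later of the tests following the closing of $u$ and of $v$ is
such a test, and there $r_s\ge d(s,u)$ and $r_t\ge d(v,t)$.
\end{proof}

The multigraph guarantee of~\cite[Theorem~3]{HHRTT}
and~\cite[Theorem~3.4]{Pozar} follows from a small change to the proof
in the next section.

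\begin{theorem}[Multigraphs]\label{thm:multi}
On directed and undirected positive-weight multigraphs in the standard
model, every correct $A$ satisfies $T_{\BID}(G,s,t)\le25\,T_A(G,s,t)$.
\end{theorem}

\begin{proof}
The change is described in Appendix~\ref{app:multi}.
\end{proof}

\section{Instance Optimality on Simple Graphs}

\subsection{Local discovery and the first low-query edges}
\label{sec:local}

\begin{theorem}[Local discovery]\label{thm:main}
In the local-discovery model, \BID{} is instance optimal on finite
directed and undirected simple graphs with positive real weights. For
every correct randomized algorithm $A$, all distinct terminals, and
every choice of handles and adjacency orderings,
\[
T_{\BID}(G,s,t)\le25\,T_A(G,s,t).
\]
\end{theorem}

\begin{proof}
Call an edge $e$ \emph{low-query} if $p(e)<2/5$, and \emph{high-query}
otherwise. We show that one of the two searches reads only high-query
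edges.

Suppose not. Let $e$ be the first low-query edge read by the forward
search, say at $u$, and let $f$ be the first one read by the backward
search, say at $v$. The edges that the respective searches read earlier
contain a shortest $su$-path $P_s$ and a shortest $vt$-path $P_t$.
These paths consist of high-query edges, so they contain neither $e$
nor $f$.

Form $G'$ by subdividing $e$ with a new vertex $x$, subdividing $f$
with a new vertex $y$, and adding an edge from $x$ to $y$. (If $e=f$,
subdivide once, put $x=y$, and add no edge.) Subdivided arcs keep their
direction, and at the old endpoints each half takes the list position
of the original edge. Give all new edges weight $\varepsilon>0$. The
graph $G'$ is simple, and the only queries of $G$ that it answers
differently are those reading $e$ or $f$. It contains the walk
\[
s\xrightarrow{\;P_s\;}u\longrightarrow x\longrightarrow y
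\longrightarrow v\xrightarrow{\;P_t\;}t
\]
of length at most $d(s,u)+3\varepsilon+d(v,t)$. By~\eqref{eq:gap}, this
is less than $L$ for small $\varepsilon$. Lemma~\ref{lem:couple} now
gives $p(e)+p(f)\ge4/5$, a contradiction.

There are at most $5Q/2$ high-query edges, and a search reads each edge
at most twice. Hence $k\le5Q$. By~\eqref{eq:cost} and $Q\ge4/5$,
\[
T_{\BID}(G,s,t)\le20Q+4\le25Q.\qedhere
\]
\end{proof}

The bound holds for each representation of the graph. Taking
expectations over a random representation therefore gives the
order-oblivious form of~\cite[Theorem~4.2]{Pozar} as well. On directed
graphs a search reads each arc at most once, so the last step gives
$k\le5Q/2$ and the constant $15$.

\subsection{Bounds for a known vertex set}\label{sec:fixed}

In this subsection the admissible inputs are undirected simple
positive-weight graphs in the standard model, and $n=|V|$. Let
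$E_s^{(1)}$ and $E_t^{(1)}$ be the sets of distinct edges read by the
two searches. When we write such an edge as $uu'$, the vertex $u$ is
the endpoint at which that search first read it. Put $p(xy)=0$ if $xy$
is not an edge. Let $q(z)$ be the probability that $A$ makes a query at
the vertex $z$ or receives $z$ as a neighbor.

\begin{lemma}[Pair inequalities]\label{lem:pairs}
For all $e=uu'\in E_s^{(1)}$, $f=vv'\in E_t^{(1)}$, and $z\in V$,
\begin{align}
p(e)+p(f)+q(z)&\ge4/5,\label{eq:three}\\
p(e)+p(f)+p(uv)+p(u'v')&\ge4/5.\label{eq:four}
\end{align}
\end{lemma}

\begin{proof}
The two constructions are given in Appendix~\ref{app:pairs}.
\end{proof}

Averaging~\eqref{eq:three}, as Po\v{z}ar does,
recovers~\cite[Theorem~4.5]{Pozar}.

\begin{theorem}[Reservoir bound]\label{thm:reservoir}
On undirected simple positive-weight graphs in the standard model,
every correct $A$ satisfies $T_{\BID}(G,s,t)\le(25+5S/n)\,Q$. If
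$a,b\ge1$, then also
\[
Q\ge\frac{2/5}{1/a+1/b+1/n}.
\]
\end{theorem}

\begin{proof}
We have $|E_s^{(1)}|\ge a/2$, $|E_t^{(1)}|\ge b/2$, and
$\sum_zq(z)\le2Q$. For $a,b\ge1$, the average of~\eqref{eq:three} over
$e,f,z$ gives $4/5\le2Q(1/a+1/b+1/n)$. Multiplying by $5k$ and using
$2k\le S$ yields $4k\le20Q+5QS/n$, which also holds for $k=0$. Now
apply~\eqref{eq:cost} and $4\le5Q$.
\end{proof}

Summing~\eqref{eq:four} strengthens~\cite[Theorem~4.13]{Pozar}. Here
$\Delta(F)$ denotes the maximum degree of the graph $(V,F)$.

\begin{theorem}[Explored cores]\label{thm:cores}
On undirected simple positive-weight graphs in the standard model, let
$F_s\subseteq E_s^{(1)}$ and $F_t\subseteq E_t^{(1)}$ be nonempty, with
$m_i=|F_i|$ and $D_i=\Delta(F_i)$. Every correct $A$ satisfies
\[
Q\ge\frac15\min\left\{m_s,\;m_t,\;\frac{m_sm_t}{D_sD_t}\right\}.
\]
\end{theorem}

\begin{proof}
Sum~\eqref{eq:four} over $F_s\times F_t$. An ordered pair $(x,y)$ can
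equal $(u,v)$ or $(u',v')$ only if $x\in e$ and $y\in f$, and it cannot
equal both. It therefore occurs at most $D_sD_t$ times. Since
$\sum_{(x,y)}p(xy)\le2Q$,
\[
\tfrac45m_sm_t\le(m_t+m_s+2D_sD_t)\,Q
\le4\max\{m_t,m_s,D_sD_t\}\,Q.\qedhere
\]
\end{proof}

\section{Comparison of Proofs and Open Problems}\label{sec:compare}

The closest arguments are Po\v{z}ar's proof of the local-discovery
theorem~\cite[Lemmas~3.2 and~3.3, Appendix~B.2]{Pozar} and the revised
multigraph proof of Haeupler et
al.~\cite[Lemma~4 and Theorem~3]{HHRTT}. Four of their steps become
shorter or disappear.
\begin{enumerate}
\item \textbf{The stopping rule.} Both proofs distinguish cases
according to the order in which the two searches act near their meeting
point. Invariant~\eqref{eq:inv} does not depend on that order.

\item \textbf{Survival of the two paths.} Both proofs orient the
selected edges by distance and then show, by two different metric
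arguments, that each path avoids each edge. Here the paths are
high-query and the selected edges are not.

\item \textbf{The modified graph.} Po\v{z}ar attaches one new vertex to
all four endpoints. Shared endpoints can then produce parallel edges,
so the overlap patterns are listed and handled by a second
construction. Subdivision preserves simplicity however the edges meet.

\item \textbf{The count.} Po\v{z}ar averages over each search,
estimates $(2S+2)(1/a+1/b)$, and treats an empty search separately. We
only count high-query edges.
\end{enumerate}

We do not claim that $25$ is the best constant, and we leave its
optimal value open. We also do not address the model with random vertex
sampling proposed in~\cite[Section~4.1]{Pozar}, in which a competitor
could find the new vertices without reading $e$ or $f$.

\section{Conclusion}

On positive-weight simple graphs under local discovery, every correct
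algorithm must largely repeat one of the two searches of \BID{}: it
reads each edge of that search with probability at least $2/5$.
Otherwise the first exception on each side would conceal a shortcut.
Since \BID{} divides its work evenly between the searches, it is
instance optimal.

\begin{thebibliography}{9}

\bibitem{BJTWY}
C.~Bertram, M.~V. Jensen, M.~Thorup, H.~Wang, and S.~Yan.
Instance-optimality of bidirectional Dijkstra on simple graphs.
arXiv:2608.24380, 2026.

\bibitem{Chen}
J.~Chen, R.~C. Holte, S.~Zilles, and N.~R. Sturtevant.
Front-to-end bidirectional heuristic search with near-optimal node
expansions. In \emph{Proc.\ IJCAI}, 2017. arXiv:1703.03868.

\bibitem{Dijkstra}
E.~W. Dijkstra.
A note on two problems in connexion with graphs.
\emph{Numerische Mathematik}, 1:269--271, 1959.

\bibitem{Eckerle}
J.~Eckerle, J.~Chen, N.~R. Sturtevant, S.~Zilles, and R.~C. Holte.
Sufficient conditions for node expansion in bidirectional heuristic
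search. In \emph{Proc.\ ICAPS}, 2017.

\bibitem{FLN}
R.~Fagin, A.~Lotem, and M.~Naor.
Optimal aggregation algorithms for middleware.
\emph{Journal of Computer and System Sciences}, 66(4):614--656, 2003.

\bibitem{HHRTT}
B.~Haeupler, R.~Hlad\'{\i}k, V.~Rozho\v{n}, R.~E. Tarjan, and
J.~T\v{e}tek.
Bidirectional Dijkstra's algorithm is instance-optimal.
arXiv:2410.14638, version~4, 2026. Earlier version in
\emph{Proc.\ SOSA}, 2025.

\bibitem{Pohl}
I.~Pohl.
\emph{Bi-directional and Heuristic Search in Path Problems}.
PhD thesis, Stanford University, 1969.

\bibitem{Pozar}
M.~Po\v{z}ar.
On the instance optimality of bidirectional Dijkstra's algorithm.
arXiv:2608.26952, revised version, 2026.

\end{thebibliography}

\appendix

\section{The Multigraph Case: Proof of Theorem~\ref{thm:multi}}
\label{app:multi}

\begin{proof}
Follow the proof of Theorem~\ref{thm:main}, changing only the
construction of $G'$. Write $e=uu'$ and $f=v'v$, directed from left to
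right if $G$ is directed. If $e\ne f$, replace them by edges $uv$ and
$v'u'$ of weight $\varepsilon$, using the same four list positions. If
$e=f$, this edge leads from $u$ to $v$, because~\eqref{eq:gap} and the
triangle inequality force $u\ne v$. In that case set its weight to
$\varepsilon$.

The vertex set and all degrees are unchanged, and only queries reading
$e$ or $f$ are answered differently. The walk along $P_s$, $uv$, and
$P_t$ is shorter than $L$ for small $\varepsilon$. The rest of the
proof applies as written.
\end{proof}

\section{The Pair Inequalities: Proof of Lemma~\ref{lem:pairs}}
\label{app:pairs}

\begin{proof}
The edges read by the forward search before it closed $u$ contain a
shortest $su$-path, and they do not include $e$. This path does not
visit $v$, since otherwise
$L\le d(s,v)+d(v,t)\le d(s,u)+d(v,t)$, contrary to~\eqref{eq:gap}.
Hence it avoids $f$ too. By symmetry, some shortest $vt$-path avoids
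both $e$ and $f$.

Choose $\varepsilon>0$ below every weight of $G$ and such that
$d(s,u)+4\varepsilon+d(v,t)<L$. Each graph $G'$ below is simple, has
vertex set $V$, retains every edge other than $e$ and $f$, and raises
no weight. Each also joins $u$ to $v$ by at most four edges of weight
$\varepsilon$. Its $st$-distance is therefore less than $L$, and
Lemma~\ref{lem:couple} applies.

\emph{Inequality~\eqref{eq:three}.}
Take each edge $xy$ of the set $\{e,f\}$ in turn. If neither endpoint
equals $z$ or is currently adjacent to $z$, replace $xy$ by $xz$ and
$yz$, keeping the list positions at $x$ and $y$. Afterwards, give
weight $\varepsilon$ to all edges at $z$ and to whichever of $e,f$
remain. Both $u$ and $v$ are now within two such edges of $z$. A query
of $G$ whose answer has changed must read $e$ or $f$, be made at $z$,
or return $z$. The union bound gives~\eqref{eq:three}.

\emph{Inequality~\eqref{eq:four}.}
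Let $B=\{e,f,uv,u'v'\}\cap E$. If $e$ and $f$ share a vertex, or if one
of $uv,u'v'$ is an edge, then $B$ contains a $uv$-path; give all edges
of $B$ weight $\varepsilon$. Otherwise replace $e,f$ by edges $uv,u'v'$
of weight $\varepsilon$ in the same list positions. In both cases only
queries reading an edge of $B$ are answered differently, and the union
bound gives~\eqref{eq:four}.
\end{proof}

\end{document}
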